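\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}\\}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Resolution of Wasserstein MDS]{When Wasserstein MDS has root-$n$ resolution in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies classical multidimensional scaling (MDS) of distributions on $\R^d$, computed from Wasserstein distances $W_p$ between samples of size $n$. These inputs can be wrong by $n^{-1/d}$. Assume that densities and fourth moments are bounded, that the true configuration has a fixed spectral gap, and that $1<p\le2$. We prove that the vector joining any two embedded points is recovered up to a vanishing multiple of their Wasserstein distance plus an error of order $n^{-1/2}$, in every fixed dimension and without any smoothness. For bounded supports, $d\ge5$ and $p\in\{1,2\}$, we find all pairs of polynomial rates for these two errors that an estimator can attain, and plain MDS attains them all. For $p=2$, root-$n$ resolution comes with the optimal relative error $n^{-1/(2d)}$. For $p=1$ the best resolution is $n^{-1/d}$. Finally, for a family of rotated Gaussians and $1\ll n\ll\sqrt d$, MDS recovers the pattern from $W_2$ and fails with the Max-Sliced distance of order two, which has far better sample complexity.
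\end{abstract}

\maketitle

\section{Introduction}

This paper asks how finely multidimensional scaling can separate probability distributions that are known only through samples. The question comes from Martinez-Sermeno, Jaramillo and Van Horebeek \cite{MJV}. They compared several sliced Wasserstein distances as inputs for MDS and concluded that the sample complexity of a metric does not predict the quality of the resulting picture. Their evidence for this is numerical. We prove theorems that account for the effect in its most extreme instance, the unsliced Wasserstein distance. The error of the picture has two parts, a distortion of its shape and a blur of its points. Under the conditions stated below, sample complexity affects only the first.

\step{Wasserstein distance and sample complexity}
The $p$-Wasserstein distance between probability measures on $\R^d$ is
\[
W_p(\mu,\nu):=\inf\big\{(\E|X-Y|^p)^{1/p}\ ;\ X\sim\mu,\ Y\sim\nu\big\}.
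\]
For bounded supports and large $d$, its plug-in estimate from $n$ samples has worst-case error of order $n^{-1/d}$ \cite{FG}, and no estimator improves the exponent \cite{NR}. See \cite{KW} for the dependence on the separation of the two measures. This curse of dimensionality is a main reason for using the Sliced, Max-Sliced and Max-D-Sliced distances, whose rates have exponents independent of $d$ \cite{NGSK,DS,MJV}.

\step{Multidimensional scaling of distributions}
MDS turns the matrix of distances $W_p(\mu_i,\mu_j)$ into points $x_1,\dots,x_m\in\R^k$, and the corresponding matrix for the samples into points $\hat x_1,\dots,\hat x_m$. The population embedding is studied in \cite{HHK,AQ}, and MDS of noisy Euclidean dissimilarities in \cite{VA}. The closest guarantee for sampled distributions is that of Cloninger, Hamm, Khurana and Moosm\"uller \cite{CHKM}, who bound the error of the output by the error of the input for nearly Euclidean families. A bound of this form inherits the curse. To certify a detail of size $\delta$ it needs a sample size that is a power of $1/\delta$ with exponent proportional to $d$.

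\step{Distortion and resolution}
Suppose that the $\mu_i$ have bounded densities and fourth moments, that the true configuration has a fixed spectral gap, and that $1<p\le2$. Theorem \ref{thm:upper} shows that, for some orthogonal matrix $O$ and some $\kappa=\kappa(d,p)>0$,
\begin{equation}\label{eq:intro}
\big|O(\hat x_i-\hat x_j)-(x_i-x_j)\big|\le
\underbrace{Cn^{-\kappa}}_{\text{distortion}}W_p(\mu_i,\mu_j)+\underbrace{O_{\mathbb P}(n^{-1/2})}_{\text{resolution}},
\end{equation}
uniformly in $m$. The family need not be Euclidean or parametric, and its transport maps may be discontinuous. Two distributions at distance $\delta$, with $n^{-1/2}\ll\delta\ll n^{-1/d}$, are thus positioned relative to each other with error $o(\delta)$, although their own entry in the distance matrix is dominated by sampling error. The reason is that MDS locates each of them by its distances to the rest of the family, and these distances carry almost the same bias for both.

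For bounded supports, $d\ge5$ and $p\in\{1,2\}$, Theorem \ref{thm:sharp} lists all pairs of polynomial rates for distortion and resolution that any estimator can achieve. When $p=2$ the best exponent in \eqref{eq:intro} is $\kappa=1/(2d)$. When $p=1$ no estimator satisfies \eqref{eq:intro}, even for three collinear distributions.

\step{Comparison with sliced distances}
The experiments in \cite{MJV} use $p=1$ and $p=2$, and our results separate the two. In the setting above, a dimension-free resolution exponent requires a change of metric when $p=1$, and requires none when $p=2$. The constant in \eqref{eq:intro} depends on $d$, and the distortion may become small only for $n$ exponentially large in $d$. For a high-dimensional Gaussian version of the rotation experiment of \cite{SXPS,MJV}, Theorem \ref{thm:rotation} removes this dependence. There $W_2$ recovers the pattern with error $C/\sqrt n$, with $C$ independent of $d$, while the Max-Sliced distance of order two fails whenever $n=o(\sqrt d)$.

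\step{The bias of the plug-in distance}
The central estimate is that, for the measures and orders in \eqref{eq:intro}, the bias of the empirical transport cost is Lipschitz in each measure with a constant that tends to zero. Papp and Sherlock \cite{PS} earlier used differences of plug-in costs to cancel bias. They bound the mean of their difference by a constant multiple of $W_2$, but their constant does not decay with $n$.

Several tools are borrowed. The averaged empirical matching is the expected batch plan studied in \cite{BDN}. Stability estimates like \eqref{eq:stability} are known for the quadratic cost under various hypotheses \cite{LN,CDM,BDN,Ford}, and we prove the version that we need. The resampling bound on fluctuations follows \cite{dBL}, and the lower bounds use the moment matching method of \cite{LNS}, which was brought to Wasserstein estimation in \cite{NR}.

Section \ref{sec:prelim} fixes notation and states the results we quote. Section \ref{sec:main} proves the upper and lower bounds. Section \ref{sec:applications} treats comparison with a reference measure and the rotation experiment, and Section \ref{sec:conclusion} records what remains open.

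\section{Preliminaries}\label{sec:prelim}

\subsection{The empirical transport cost}\label{sec:cost}
Fix $d\ge1$, $p\in[1,2]$ and $M\ge1$. Let $\mathcal P_M$ be the set of probability measures $\mu$ on $\R^d$ with density at most $M$ and $\int|x|^4\mu(dx)\le M$. Let $\mathcal K_M\subset\mathcal P_M$ consist of those supported in $\{|x|\le M\}$. The letter $\mathcal C$ stands for either class. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d,p,M$ and on the parameters $k,\gamma$ of Section \ref{sec:mds}. Note that $W_p\le C$ on $\mathcal P_M$.

Let $\hat\mu_n,\hat\rho_n$ be the empirical measures of independent samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\rho$. The samples are independent also when $\mu=\rho$. Set
\[
T:=W_p^p,\qquad T_n(\mu,\rho):=\E\,T(\hat\mu_n,\hat\rho_n),\qquad
\beta_n:=T_n-T,\qquad b_n:=\sup_{\mu,\rho\in\mathcal C}\beta_n(\mu,\rho).
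\]
The cost $T(\hat\mu_n,\hat\rho_n)$ is the minimum of $\frac1n\sum_l|X_l-Y_{\sigma(l)}|^p$ over permutations $\sigma$. We always draw $\sigma$ uniformly among the minimizers. By exchangeability, the law of $(X_l,Y_{\sigma(l)})$ does not depend on $l$. It is therefore a coupling of $\mu$ and $\rho$ with cost $T_n(\mu,\rho)$, and in particular $\beta_n\ge0$.

\begin{theorem}[Theorem 1 in \cite{FG} and Theorem 2 in \cite{Chizat}]
There is $\kappa_0=\kappa_0(d,p)>0$ such that $\E W_p^p(\hat\mu_n,\mu)\le Cn^{-\kappa_0}$ for $\mu\in\mathcal P_M$. If $d\ge5$ and $\mu,\rho\in\mathcal K_M$, then
\[
\E W_1(\hat\mu_n,\mu)\le Cn^{-1/d},\qquad \E|W_2^2(\hat\mu_n,\hat\rho_n)-W_2^2(\mu,\rho)|\le Cn^{-2/d}.
\]
\end{theorem}

Together with the triangle inequality, this gives
\begin{equation}\label{eq:bn}
b_n\le Cn^{-\kappa_0/p},\qquad\text{and}\qquad b_n\le Cn^{-p/d}\ \text{ if }\mathcal C=\mathcal K_M,\ d\ge5,\ p\in\{1,2\}.
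\end{equation}
We also use Kantorovich duality \cite[Theorem 5.10]{Villani}. For $\mu,\rho\in\mathcal P_M$ there are $\varphi\in L^1(\mu)$ and $\psi\in L^1(\rho)$, with values in $[-\infty,\infty)$, such that
\begin{equation}\label{eq:duality}
\varphi(x)+\psi(y)\le|x-y|^p\ \text{ for all }x,y,\qquad \int\varphi\,d\mu+\int\psi\,d\rho=T(\mu,\rho).
\end{equation}

\subsection{Multidimensional scaling}\label{sec:mds}
Given $\mu_1,\dots,\mu_m$, put $D_{ij}:=W_p(\mu_i,\mu_j)$, $J:=I-\frac1m\one\one^\top$ and
\[
B:=-\frac1{2m}\,J\,(D_{ij}^2)\,J .
\]
Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $B$. For an embedding dimension $k<m$ and a number $\gamma>0$, the \emph{gap condition} is
\begin{equation}\label{eq:gap}
\lambda_k\ge\gamma,\qquad \lambda_k-\lambda_{k+1}\ge\gamma .
\end{equation}
It says that the picture is well defined and has macroscopic size. Individual measures may be arbitrarily close to each other. Let $\Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, and let the columns of $U$ be corresponding orthonormal eigenvectors. The points $x_i\in\R^k$ are the rows of $\sqrt m\,U\Lambda^{1/2}$. This is the usual classical MDS configuration.

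Put $v_l:=\Lambda^{-1}x_l$. From $BU=U\Lambda$ and $JU=U$ we get a form of Gower's formula \cite{Gower},
\begin{equation}\label{eq:gower}
x_i-x_j=-\frac1{2m}\sum_{l=1}^m(D_{il}^2-D_{jl}^2)\,v_l,\qquad \frac1m\sum_{l=1}^m|v_l|^2=\tr\Lambda^{-1}.
\end{equation}
A hat marks the same objects computed from $m$ independent samples of size $n$, one from each $\mu_i$. Thus $\hat D_{ii}=0$. Negative entries of $\hat\Lambda$, if any, are replaced by zero.

\begin{theorem}[Theorem 2 in \cite{YWS}]\label{thm:DK}
Let $B,\hat B$ be symmetric matrices, and let $U,\hat U$ contain their $k$ leading orthonormal eigenvectors. If $\lambda_k(B)>\lambda_{k+1}(B)$, there is an orthogonal matrix $O$ with
\[
\|\hat UO^\top-U\|_F\le\frac{2^{3/2}\|\hat B-B\|_F}{\lambda_k(B)-\lambda_{k+1}(B)} .
\]
\end{theorem}

\section{Main contributions}\label{sec:main}

\subsection{Resolution of the empirical embedding}
In the first three steps we take $1<p\le2$ and write $q:=p/(p-1)$. The gradient $G(u):=p|u|^{p-2}u$ of $|u|^p$ is H\"older continuous of order $p-1$. Together with convexity, this gives a constant $K$ such that
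\begin{equation}\label{eq:taylor}
G(u)\cdot h\le|u+h|^p-|u|^p\le G(u)\cdot h+K|h|^p .
\end{equation}
Set $\theta:=1/q^2$ if $\mathcal C=\mathcal K_M$, and $\theta:=2/(q^2(d+3))$ if $\mathcal C=\mathcal P_M$. In both cases $\theta\le1/q\le1/p$.

\step{Nearly optimal couplings}
Let $\mu,\rho\in\mathcal C$, $X\sim\mu$ and $Y,Y'\sim\rho$. Suppose that $\E|X-Y|^p$ and $\E|X-Y'|^p$ are at most $T(\mu,\rho)+\varepsilon$. We claim that
\begin{equation}\label{eq:stability}
\|G(X-Y)-G(X-Y')\|_{L^q}\le C\varepsilon^{\theta}.
\end{equation}
Write $H:=|G(X-Y)-G(X-Y')|$. Since $|G(u)|^q=p^q|u|^p$, we always have $\E H^q\le C$, so it suffices to treat $0<\varepsilon\le1$. Take $\varphi,\psi$ from \eqref{eq:duality}, fix $R\ge2M$, and define
\[
f(x):=\inf_{|y|\le R}\{|x-y|^p-\psi(y)\},\qquad \Delta(x,y):=|x-y|^p-\psi(y)-f(x).
\]
On $\{|y|\le R\}$ the function $\psi$ is bounded above, by \eqref{eq:duality}. It is finite somewhere on this ball, which has positive $\rho$-measure. Hence $f$ is finite and continuous, and $|f(x)-f(0)|\le CR^p$ for $|x|\le3R$.

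Let $A$ be the event that $|X|,|Y|,|Y'|\le R$. Since $f\ge\varphi$, it follows from \eqref{eq:duality} that $\E[\Delta(X,Y)\one_A]\le\varepsilon$, and likewise for $Y'$. For $|y|\le R$, inequality \eqref{eq:taylor} gives
\[
f(x+h)\le f(x)+\Delta(x,y)+G(x-y)\cdot h+K|h|^p .
\]
Add this to the same inequality for $(-h,y')$, and then exchange $y$ and $y'$. For $|y|,|y'|\le R$ we obtain
\begin{equation}\label{eq:twopoint}
\big|(G(x-y)-G(x-y'))\cdot h\big|\le\Delta(x,y)+\Delta(x,y')+F_h(x),
\end{equation}
where $F_h(x):=2K|h|^p+2f(x)-f(x+h)-f(x-h)$. Taking $y=y'$ and minimizing over $y$ shows that $F_h\ge0$.

Choose a smooth function $0\le\chi\le1$ that equals one on $\{|x|\le R\}$, vanishes outside $\{|x|\le2R\}$, and satisfies $|\nabla^2\chi|\le CR^{-2}$. For $|h|\le1$ we move the second difference from $f-f(0)$ onto $\chi$ and get
\[
\E[F_h(X)\one_A]\le M\int\chi F_h\,dx\le CR^d|h|^p+CR^{d+p-2}|h|^2\le CR^d|h|^p .
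\]
Sum \eqref{eq:twopoint} over the $d$ coordinate vectors $h$ of length $\varepsilon^{1/p}$. This yields $\E[H\one_A]\le CR^d\varepsilon^{1/q}$. On $A$ we have $H^{q-1}\le CR$, so
\[
\E[H^q\one_A]\le CR^{d+1}\varepsilon^{1/q}.
\]
If $\mathcal C=\mathcal K_M$, the choice $R=2M$ makes $A$ almost sure and proves \eqref{eq:stability}. If $\mathcal C=\mathcal P_M$, the fourth moments give $\E[H^q\one_{A^c}]\le CR^{p-4}\le CR^{-2}$, and \eqref{eq:stability} follows with $R=2M\varepsilon^{-1/(q(d+3))}$.

\step{The bias has a small Lipschitz constant}
We next prove that, for $\mu,\nu,\rho\in\mathcal C$,
\begin{equation}\label{eq:lipschitz}
|\beta_n(\nu,\rho)-\beta_n(\mu,\rho)|\le Cb_n^\theta\,W_p(\mu,\nu).
\end{equation}
Put $\delta:=W_p(\mu,\nu)$. The left side is at most $b_n$, so we may assume that $\delta\le b_n^{1-\theta}$.

Let $(X_l,X_l')$, $1\le l\le n$, be independent copies of an optimal coupling of $\mu$ and $\nu$. Let $\sigma$ match the $X_l$ optimally with an independent sample $(Y_l)$ from $\rho$. Set $(X,X',Y):=(X_1,X_1',Y_{\sigma(1)})$. The permutation $\sigma$ is also a competitor for matching the $X'_l$, so exchangeability gives
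\begin{equation}\label{eq:competitor}
\E|X-Y|^p=T_n(\mu,\rho),\qquad \E|X'-Y|^p\ge T_n(\nu,\rho).
\end{equation}
On an enlarged probability space, choose $Y^\mu,Y^\nu\sim\rho$ such that $(X,Y^\mu)$ and $(X',Y^\nu)$ are optimal couplings. Define
\[
\varepsilon:=\E|X-Y^\nu|^p-T(\mu,\rho)\ge0,\qquad \mathcal I(V):=\E|X'-V|^p-\E|X-V|^p .
\]
By \eqref{eq:taylor} and H\"older's inequality, any $V,V'\sim\rho$ satisfy
\begin{equation}\label{eq:mixed}
\mathcal I(V)-\mathcal I(V')\le\delta\,\|G(X-V)-G(X-V')\|_{L^q}+K\delta^p .
\end{equation}

We apply this twice. First, $\mathcal I(Y^\nu)=T(\nu,\rho)-T(\mu,\rho)-\varepsilon$, whereas $\mathcal I(Y^\mu)\ge T(\nu,\rho)-T(\mu,\rho)$. Hence \eqref{eq:mixed} and \eqref{eq:stability} give $\varepsilon\le C\delta\varepsilon^\theta+K\delta^p$. Since $1/(1-\theta)\le p$ and $\delta\le C$, we conclude that
\[
\varepsilon\le C\delta^{1/(1-\theta)}\le Cb_n .
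\]
Second, the costs of $(X,Y)$ and $(X,Y^\nu)$ now both exceed $T(\mu,\rho)$ by at most $Cb_n$. By \eqref{eq:competitor}, \eqref{eq:mixed} and \eqref{eq:stability},
\[
\beta_n(\nu,\rho)-\beta_n(\mu,\rho)\le\mathcal I(Y)-\mathcal I(Y^\nu)\le C\delta b_n^\theta+K\delta^p .
\]
Finally $\delta^{p-1}\le b_n^{(1-\theta)(p-1)}\le Cb_n^\theta$, because $\theta\le1/q$. Exchanging $\mu$ and $\nu$ completes the proof of \eqref{eq:lipschitz}.

\step{From costs to squared distances}
MDS uses squared distances, so we consider the symmetric function $\Gamma:=T_n^{2/p}-W_p^2$. We have $\Gamma=\Psi(W_p,\beta_n)$ with $\Psi(w,\beta):=\bar w^2-w^2$ and $\bar w:=(w^p+\beta)^{1/p}$. For $0\le w\le C$ and $0\le\beta\le b_n$,
\[
0\le\partial_\beta\Psi=\tfrac2p\bar w^{2-p}\le C,\qquad
0\le\partial_w\Psi=2w^{p-1}\bar w^{2-p}-2w\le2(\bar w-w)\le2b_n^{1/p}.
\]
Using \eqref{eq:lipschitz}, the triangle inequality for $W_p$, and $\theta\le1/p$, we find
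\begin{equation}\label{eq:Gamma}
0\le\Gamma\le Cb_n,\qquad |\Gamma(\mu,\rho)-\Gamma(\nu,\rho)|\le Cb_n^\theta\,W_p(\mu,\nu).
\end{equation}
The first of these two bounds holds for $p=1$ as well.

\step{Fluctuations}
For $1\le p\le2$ and $\mu,\rho\in\mathcal P_M$ we have
\begin{equation}\label{eq:fluct}
\big\|W_p^2(\hat\mu_n,\hat\rho_n)-T_n(\mu,\rho)^{2/p}\big\|_{L^2}\le Cn^{-1/2}.
\end{equation}
To see this, let $Q:=T(\hat\mu_n,\hat\rho_n)$, and let $\tilde Q$ be its value after $X_l$ is replaced by an independent copy $\tilde X_l$. Then $\tilde Q-Q\le\frac1n|\tilde X_l-Y_{\sigma(l)}|^p$, where $Y_{\sigma(l)}\sim\rho$. The law of $\tilde Q-Q$ is symmetric, so $\|\tilde Q-Q\|_{L^{4/p}}\le C/n$. The same holds when a point $Y_l$ is resampled.

If the $2n$ points are revealed one at a time, the martingale differences of $Q$ are conditional expectations of the variables $Q-\tilde Q$. Since $4/p\ge2$, the inequalities of Burkholder and Minkowski give $\|Q-\E Q\|_{L^{4/p}}\le Cn^{-1/2}$. Now \eqref{eq:fluct} follows from
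\[
|Q^{2/p}-(\E Q)^{2/p}|\le C\big(|Q-\E Q|+|Q-\E Q|^{2/p}\big).
\]

\step{The embedding}
Let $\mu_1,\dots,\mu_m\in\mathcal C$ satisfy \eqref{eq:gap}, and write $\Gamma_{il}:=\Gamma(\mu_i,\mu_l)$. By \eqref{eq:fluct},
\begin{equation}\label{eq:decomposition}
E_{il}:=\hat D_{il}^2-D_{il}^2=\Gamma_{il}-\Gamma_{ii}\one_{\{l=i\}}+Z_{il},\qquad Z_{ii}=0,\quad \E Z_{il}^2\le C/n .
\end{equation}
Let $\zeta_i,\zeta\ge0$ be given by $\zeta_i^2:=\frac1m\sum_lZ_{il}^2$ and $\zeta^2:=\frac1m\sum_i\zeta_i^2$. Then $\eta:=\|\hat B-B\|_F\le Cb_n+\zeta$. We work on the event $\{\zeta\le\gamma/4\}$, which has probability at least $1-C/n$. We also assume that $n$ exceeds a large constant. This costs nothing, since for smaller $n$ a probability bound $1-C/n$ is vacuous once $C$ is enlarged. By \eqref{eq:bn} we then have $\eta\le\gamma/2$, and so $\hat\lambda_k\ge\gamma/2$.

Take $O$ from Theorem \ref{thm:DK}. Since $O\hat\Lambda O^\top=(\hat UO^\top)^\top\hat B(\hat UO^\top)$ and $\|B\|_F\le C$, we have $\|O\hat\Lambda O^\top-\Lambda\|_F\le C\eta$. The inverse square root is Lipschitz on symmetric matrices with spectrum in $[\gamma/2,\infty)$. Therefore
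\[
\frac1m\sum_l|O\hat v_l-v_l|^2=\big\|\hat UO^\top(O\hat\Lambda O^\top)^{-1/2}-U\Lambda^{-1/2}\big\|_F^2\le C\eta^2,\qquad \frac1m\sum_l|\hat v_l|^2\le C .
\]
Put $\mathcal E_{ij}:=|O(\hat x_i-\hat x_j)-(x_i-x_j)|$. The triangle inequality gives $|D_{il}^2-D_{jl}^2|\le CD_{ij}$. Thus \eqref{eq:gower} and the Cauchy--Schwarz inequality yield $|x_i-x_j|\le CD_{ij}$ and
\begin{equation}\label{eq:master}
\mathcal E_{ij}\le C\eta D_{ij}+\frac1{2m}\Big|\sum_l(E_{il}-E_{jl})\hat v_l\Big| .
\end{equation}
Using only $0\le\Gamma\le Cb_n$, we obtain for $1\le p\le2$
\begin{equation}\label{eq:additive}
\mathcal E_{ij}\le C(b_n+\zeta+\zeta_i+\zeta_j).
\end{equation}

For $p>1$ we insert \eqref{eq:decomposition} into \eqref{eq:master} and use both parts of \eqref{eq:Gamma}. The terms $\Gamma_{il}-\Gamma_{jl}$ contribute at most $Cb_n^\theta D_{ij}$. The terms $Z_{il}-Z_{jl}$ contribute at most $C(\zeta_i+\zeta_j)$. The two diagonal terms contribute
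\[
\frac1{2m}\big|(\Gamma_{ii}-\Gamma_{jj})\hat v_i+\Gamma_{jj}\hat\Lambda^{-1}(\hat x_i-\hat x_j)\big|
\le Cb_n^\theta D_{ij}+Cb_n(\mathcal E_{ij}+D_{ij}),
\]
where we applied \eqref{eq:Gamma} in each argument and used $|\hat v_i|\le C\sqrt m$. As $n$ is large, the term $Cb_n\mathcal E_{ij}$ can be absorbed in the left side. Hence
\begin{equation}\label{eq:multiplicative}
\mathcal E_{ij}\le C(b_n^\theta D_{ij}+\zeta+\zeta_i+\zeta_j).
\end{equation}
Set $\xi_i:=C(\zeta+\zeta_i)$, and note that $\theta=1/4$ for $p=2$ and $\mathcal C=\mathcal K_M$. Combining \eqref{eq:additive} and \eqref{eq:multiplicative} with \eqref{eq:bn}, we have proved our main result.

\begin{theorem}\label{thm:upper}
Let $1<p\le2$. There are $\kappa=\kappa(d,p)>0$ and $C=C(d,p,M,k,\gamma)$ with the following property. For all $n$, all $m$, and all $\mu_1,\dots,\mu_m\in\mathcal P_M$ satisfying \eqref{eq:gap}, there are a random orthogonal matrix $O$ and random variables $\xi_i\ge0$ with $\E\xi_i^2\le C/n$ such that, with probability at least $1-C/n$,
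\begin{equation}\label{eq:main}
\big|O(\hat x_i-\hat x_j)-(x_i-x_j)\big|\le Cn^{-\kappa}\,W_p(\mu_i,\mu_j)+\xi_i+\xi_j\qquad\text{for all }i,j .
\end{equation}
Suppose in addition that $d\ge5$ and that the measures belong to $\mathcal K_M$.
\begin{enumerate}
\item[-] For $p=2$, the first term on the right may be replaced by
\[
C\min\big\{n^{-1/(2d)}\,W_2(\mu_i,\mu_j),\ n^{-2/d}\big\}.
\]
\item[-] For $p=1$, the statement holds with that term replaced by $Cn^{-1/d}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that the family in \eqref{eq:main} is isometric to a subset of $\R^k$, as are the translation and dilation families of \cite{HHK}. Then
\[
|\hat x_i-\hat x_j|=\big(1+O(n^{-\kappa})\big)W_p(\mu_i,\mu_j)+O_{\mathbb P}(n^{-1/2}).
\]
In contrast, $\E\hat D_{ij}\ge cn^{-1/d}$ for $i\ne j$, even when $\mu_i=\mu_j$. Indeed, by the density bound, a point of one sample lies at distance at least $cn^{-1/d}$ from the whole other sample with probability at least $1/2$. So for $d\ge3$ and nearby measures, the output of MDS is more accurate than its input.
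\end{remark}

\subsection{Optimal distortion and resolution}
We now allow arbitrary estimators. Throughout this subsection $d\ge5$ and $p\in\{1,2\}$.

\begin{definition}
A pair $(s,t)$ of positive numbers is \emph{attainable} if for all $M,k,\gamma$ there are a constant $C$ and estimators $\tilde x_1,\dots,\tilde x_m$, based on the $m$ samples of size $n$, such that
\[
\mathbb P\Big(\big||\tilde x_i-\tilde x_j|-|x_i-x_j|\big|\le Cn^{-s}W_p(\mu_i,\mu_j)+Cn^{-t}\Big)\ge\frac23
\]
for all $n\ge C$, all families in $\mathcal K_M$ satisfying \eqref{eq:gap}, and all $i,j$.
\end{definition}

All our examples have $m=3$ and $k=1$, with $D_{12}\to0$ and $D_{13},D_{23}\to1$. The limiting distances are those of the points $-\frac13,-\frac13,\frac23$, for which $\lambda_1=\frac29$, $\lambda_2=0$ and $|v_3|=3$. So \eqref{eq:gap} eventually holds with $\gamma=1/5$. The constant $M$ will depend only on $d$.

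\step{The parametric barrier}
No pair with $t>1/2$ is attainable. Let the density of $\mu_2$ be the square of a smooth compactly supported function. Let $\mu_3$ and $\mu_1$ be its translates by $\e_1$ and $-\delta\e_1$, so that $|x_1-x_2|=D_{12}=\delta$. Fix $t'\in(1/2,t)$. An estimator attaining $(s,t)$ would distinguish $\delta=0$ from $\delta=n^{-t'}$ with both error probabilities at most $1/3$. This is impossible, since the squared Hellinger distance between the two laws of the data is $O(n^{1-2t'})=o(1)$.

\step{Hidden labels}
For $z\in[-1,1]$, let $\omega_z$ be the law of $d^{-1/2}(V_1,\dots,V_d)$, where the $V_l$ are independent and $V_1,\dots,V_{d-1}$ are uniform on $[-1,1]$. The last variable $V_d$ is uniform on $[\frac12,1]$ with probability $\frac{1+z}2$, and uniform on $[-1,-\frac12]$ otherwise. The \emph{bump} with center $a$, radius $r$ and label $z$ is the image of $\omega_z$ under $u\mapsto a+ru$.

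For each large integer $N$ we will construct $\mu_1,\mu_2,\mu_3\in\mathcal K_M$ depending on free labels $(z_\alpha)_{\alpha\in\mathcal F}$, where $|\mathcal F|\to\infty$, with two properties.
\begin{enumerate}
\item[(a)] The measure $\mu_3$ does not depend on the free labels. Each $z_\alpha$ affects $\mu_1$ and $\mu_2$ only as the label of a bump in a ball $U_\alpha$. These balls are disjoint, and $\mu_1(U_\alpha),\mu_2(U_\alpha)\le1/S$ for some $S\ge\max\{N^d,|\mathcal F|\}$.
\item[(b)] There are $\tau\ge\tau'>0$, a constant $c>0$ and a continuous function $g$ on $[-1,1]$, which is not a polynomial, such that uniformly in the labels $D_{13},D_{23}\to1$ and
\[
D_{12}\le CN^{-\tau'},\qquad |x_1-x_2|=cN^{-\tau}\Big(\Big|\frac1{|\mathcal F|}\sum_{\alpha\in\mathcal F}g(z_\alpha)\Big|+o(1)\Big).
\]
\end{enumerate}
We claim that such a construction rules out every pair with
\begin{equation}\label{eq:excluded}
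s>(\tau-\tau')/d\qquad\text{and}\qquad t>\tau/d .
\end{equation}

Fix an integer $L\ge1$. By the Hahn--Banach theorem, some signed measure on $[-1,1]$ annihilates the polynomials of degree at most $L$ but not $g$. Its normalized positive and negative parts are probability measures $\pi_0,\pi_1$ that have the same moments up to order $L$ and give different means to $g$. Mix both with a sufficiently heavy common atom at a point where $g\ne0$. The two means then have the same sign, so $|\int g\,d\pi_0|\ne|\int g\,d\pi_1|$.

Take $N:=\lceil n^{(1+2/L)/d}\rceil$. Under hypothesis $j\in\{0,1\}$, draw the free labels independently from $\pi_j$. Consider a configuration of the $2n$ points from $\mu_1$ and $\mu_2$ in which no $U_\alpha$ contains more than $L$ points. Its likelihood is a polynomial of degree at most $L$ in each label, so the two mixture densities agree there. The remaining configurations have probability at most
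\[
S\binom{2n}{L+1}S^{-L-1}\le\frac{(2n)^{L+1}}{N^{dL}}\le\frac{2^{L+1}}n .
\]
Hence the total variation distance between the two laws of the data tends to zero.

By (b) and the law of large numbers, $N^\tau|x_1-x_2|$ converges in probability to different limits under the two hypotheses. If \eqref{eq:excluded} holds and $L$ is large, then $n^{-s}N^{-\tau'}+n^{-t}=o(N^{-\tau})$. An estimator attaining $(s,t)$ would therefore give a test with both error probabilities at most $1/3+o(1)$. This contradiction proves the claim.

\step{The construction for $p=1$}
Let $\nu_z$ be the uniform mixture of $S=N^d$ bumps of radius $1/(6N)$, centered on the grid $\{\frac1N,\frac2N,\dots,1\}^d$, all with free labels. Let $\varsigma$ and $\varsigma'$ be uniform on the unit balls centered at $10\e_1$ and $12\e_1$. Define
\[
\mu_1:=\tfrac12(\nu_z+\varsigma),\qquad \mu_2:=\tfrac12(\nu_0+\varsigma),\qquad \mu_3:=\tfrac12(\nu_0+\varsigma').
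\]
Consider the $S$ small balls and the union of the two unit balls. The distance between any two of these $S+1$ sets is at least the sum of their diameters. So if we choose on each set a one-Lipschitz function that vanishes somewhere on it, we obtain a one-Lipschitz function on the union. It follows that the Kantorovich--Rubinstein norm is additive over signed measures of mass zero carried by these sets. Since $\omega_z-\omega_0=z(\omega_1-\omega_0)$, we get
\[
D_{12}=\frac cN\cdot\frac1S\sum_\alpha|z_\alpha|,\qquad D_{23}=1,\qquad D_{13}=D_{12}+D_{23}.
\]
The three measures are collinear, so $|x_1-x_2|=D_{12}$. Thus (a) and (b) hold with $g(z)=|z|$ and $\tau=\tau'=1$.

\step{The construction for $p=2$: two competing matchings}
Here we arrange that moving a mass of order $1/N$ by a distance of order $1/N$ changes the destination of every bump. Sources sit at the vertices of polygons circumscribed about concentric circles, and targets sit at the points of tangency. Each source can go to either adjacent target, and a push on one vertex decides for the whole polygon.

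Put $h:=3\pi/(4N)$ and $u_j:=(\cos jh,\sin jh)$ for $|j|\le N$. The polygon $\{x\in\R^2\ ;\ x\cdot u_j\le1\text{ for all }j\}$ has vertices
\[
P_i:=\frac{\big(\cos(i+\frac12)h,\ \sin(i+\frac12)h\big)}{\cos(h/2)}\quad(-N\le i<N),\qquad P_N:=(-\sqrt2,0).
\]
We have $P_i\cdot u_i=P_i\cdot u_{i+1}=1$, with the convention $u_{N+1}:=u_{-N}$. Moreover,
\begin{align}
1-P_i\cdot u_j&=\frac{2\sin\frac{(j-i)h}2\,\sin\frac{(j-i-1)h}2}{\cos(h/2)}\ge c_0\frac{(j-i)(j-i-1)}{N^2}&&(i<N),\label{eq:slack1}\\
1-P_N\cdot u_j&=1+\sqrt2\cos jh\ge\frac{c_0}N&&(|j|<N),\label{eq:slack2}
\end{align}
for an absolute constant $c_0>0$. In \eqref{eq:slack1} we used that the arguments of the sines lie in $[-\frac{3\pi}4,\frac{3\pi}4]$.

The sites are indexed by $\alpha=(i,\ell)$, with $|i|\le N$ and $\ell\in\{1+\frac1N,1+\frac2N,\dots,2\}^{d-1}$. There are $S:=(2N+1)N^{d-1}$ indices. For a small absolute constant $\epsilon>0$, define sources and targets by
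\[
a_\alpha:=(\ell_1P_i,\ell_2,\dots,\ell_{d-1})+\frac\epsilon N\one_{\{i=N\}}\e_2,\qquad
y_\alpha:=(\ell_1u_i,\ell_2,\dots,\ell_{d-1}).
\]
Each of the two collections is $c/N$-separated. Set $\psi_j:=\epsilon^2j/N^2$ for $j<N$, and $\psi_N:=2\epsilon^2/N$. For $\alpha=(i,\ell)$ and $\alpha'=(j,\ell')$, expanding the squares gives
\begin{align*}
\mathcal R_{\alpha\alpha'}&:=|a_\alpha-y_{\alpha'}|^2-|a_\alpha-y_\alpha|^2+\psi_j-\psi_i\\
&\phantom{:}=|\ell-\ell'|^2+2\ell_1\ell_1'(1-P_i\cdot u_j)+\psi_j-\psi_i-\frac{2\epsilon}N\one_{\{i=N\}}\,\e_2\cdot(y_{\alpha'}-y_\alpha).
\end{align*}
For $\epsilon$ small enough, \eqref{eq:slack1} and \eqref{eq:slack2} imply
\[
\mathcal R_{\alpha\alpha'}\ge
\begin{cases}
|\ell-\ell'|^2+\epsilon^2(j-i)^2/N^2&\text{if }i,j<N,\\
|\ell-\ell'|^2/2&\text{if }i=j=N,\\
\epsilon^2/N&\text{if }i<N,\ j=N,\\
(2c_0-8\epsilon-3\epsilon^2)/N&\text{if }i=N,\ |j|<N,\\
(2\epsilon-3\epsilon^2)/N&\text{if }i=N,\ j=-N.
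\end{cases}
\]
The quantity $|a_\alpha-a_{\alpha'}|+|y_\alpha-y_{\alpha'}|$ is at most $C(|\ell-\ell'|+|i-j|/N)$ in the first two cases, and at most $C$ in the others. Since $|\ell-\ell'|+|i-j|/N\ge1/N$ for $\alpha\ne\alpha'$, we conclude that
\begin{equation}\label{eq:margin}
\mathcal R_{\alpha\alpha'}\ge\frac cN\big(|a_\alpha-a_{\alpha'}|+|y_\alpha-y_{\alpha'}|\big).
\end{equation}

Let $\mu_1$ and $\rho$ be uniform mixtures of bumps of radius $r:=c_1/N$, centered at the $a_\alpha$ and the $y_\alpha$ respectively. Here $c_1>0$ is a small constant, so that the source balls are disjoint, as are the target balls, and the densities are bounded independently of $N$. We show that, whatever the labels, it is optimal to send the bump at $a_\alpha$ to the bump at $y_\alpha$.

Let $x=a_\alpha+u$ and $y=y_{\alpha'}+u'$, with $|u|,|u'|\le r$. From $|x-y|^2$ subtract
\[
|a_\alpha-y_\alpha|^2+\psi_i+2(a_\alpha-y_\alpha)\cdot u
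\qquad\text{and}\qquad
-\psi_j-2(a_{\alpha'}-y_{\alpha'})\cdot u' .
\]
These are functions of $x$ alone and of $y$ alone, so the optimal plans do not change. The remaining cost is
\[
\mathcal R_{\alpha\alpha'}+2(y_\alpha-y_{\alpha'})\cdot u-2(a_\alpha-a_{\alpha'})\cdot u'+|u-u'|^2 .
\]
It is at most $4r^2$ when $\alpha=\alpha'$. When $\alpha\ne\alpha'$ and $c_1$ is small, it is at least $4r^2$, by \eqref{eq:margin} and the separation of the sites. In any plan, the mass that source $\alpha$ sends to other targets equals the mass that target $\alpha$ receives from other sources. Coupling these two portions with each other, for every $\alpha$, does not increase the cost. This proves the assertion.

Define $\mu_2$ like $\mu_1$, with the same labels, but with the shift $\frac\epsilon N\e_2$ replaced by $-\frac\epsilon N\e_2$. Reflecting the second coordinate in the preceding argument shows that, for $\mu_2$, it is optimal to send source $(i,\ell)$ to target $(i+1,\ell)$, cyclically. Only a mass $1/(2N+1)$ has moved, so
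\[
D_{12}^2\le\frac1{2N+1}\Big(\frac{2\epsilon}N\Big)^2\le CN^{-3}.
\]

\step{The construction for $p=2$: the labels}
Give target $(j,\ell)$ the label $0$ if $j$ is even and $1$ if $j$ is odd. Let $\mathcal F$ consist of the sources $(i,\ell)$ with $i<N$ even, so that $|\mathcal F|/S\to1/2$. Give the other sources the label $0$. Write $w(z,z'):=W_2^2(\omega_z,\omega_{z'})$.

Matched centers $a$ and $y$ differ only in the first two coordinates, in which $\omega_z$ has mean zero. The squared distance between two matched bumps is therefore $|a-y|^2+r^2w(z,z')$. A free bump is matched with label $0$ under $\mu_1$ and with label $1$ under $\mu_2$. When all free labels vanish, the two total costs are equal by reflection. Hence
\begin{equation}\label{eq:difference}
W_2^2(\mu_2,\rho)-W_2^2(\mu_1,\rho)=\frac{r^2}S\sum_{\alpha\in\mathcal F}g(z_\alpha),\qquad g(z):=w(z,1)-w(z,0)-w(0,1).
\end{equation}

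The function $g$ is continuous, and it is not a polynomial. Indeed, $w(0,0)=0$ and $w(z,0)\ge c|z|$, because a mass $|z|/2$ must cross the gap in the support. So $w(\cdot,0)$ is not differentiable at zero. On the other hand, if $Q_z$ is the quantile function of $V_d$, then $w(z,1)=\frac1d\int_0^1(Q_z(u)-\frac{1+u}2)^2du$. This is a polynomial in $z$, since $\int Q_z^2$ and $\int Q_z$ are affine in $z$, while $\int2uQ_z(u)\,du$ is the expected maximum of two independent copies of $V_d$.

Finally, let $\mu_3$ be the translate of $\rho$ by $\e_d$. The means of $\mu_1$ and $\mu_2$ have the same last coordinate, so $D_{23}^2-D_{13}^2$ is also given by \eqref{eq:difference}. Since $W_2^2(\mu_1,\rho)\le C/N$, we have $D_{13},D_{23}\to1$. By \eqref{eq:gower} and $|v_3|\to3$,
\[
|x_1-x_2|=\big(\tfrac12+o(1)\big)\,|D_{13}^2-D_{23}^2|+O(N^{-3}).
\]
Thus (a) and (b) hold with $\tau=2$ and $\tau'=3/2$.

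The exclusions \eqref{eq:excluded} and the parametric barrier leave exactly the pairs supplied by Theorem \ref{thm:upper} and Chebyshev's inequality. We have proved the following.

\begin{theorem}\label{thm:sharp}
Let $d\ge5$ and $s,t>0$, and consider families in $\mathcal K_M$ satisfying \eqref{eq:gap}.
\begin{enumerate}
\item[-] For $p=1$, the pair $(s,t)$ is attainable if and only if $t\le1/d$.
\item[-] For $p=2$, it is attainable if and only if
\[
t\le\frac2d\qquad\text{or}\qquad\Big(t\le\frac12\ \text{ and }\ s\le\frac1{2d}\Big).
\]
\end{enumerate}
In both cases, classical MDS of the empirical distances attains every attainable pair.
\end{theorem}

\section{Examples and applications}\label{sec:applications}

\subsection{Comparison with a reference measure}
The first experiment in \cite{MJV} orders distributions by their distance to a benchmark. Let $1<p\le2$ and $\mu,\nu,\rho\in\mathcal P_M$, and take independent samples. By \eqref{eq:Gamma} and \eqref{eq:fluct},
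\begin{multline*}
\Big\|\big[W_p^2(\hat\mu_n,\hat\rho_n)-W_p^2(\hat\nu_n,\hat\rho_n)\big]-\big[W_p^2(\mu,\rho)-W_p^2(\nu,\rho)\big]\Big\|_{L^2}\\
\le Cn^{-\kappa}W_p(\mu,\nu)+Cn^{-1/2}.
\end{multline*}
No gap condition is needed here. Suppose that the true difference is, in absolute value, at least a fixed multiple of $W_p(\mu,\nu)$. Then the empirical distances identify the measure nearer to $\rho$, with probability tending to one, as soon as $\sqrt n\,W_p(\mu,\nu)\to\infty$.

\subsection{Pattern detection for rotated Gaussians}
Fix a prime $m\ge5$ and numbers $a>b>0$. In this subsection constants depend only on $m,a,b$, and not on $d$. For even $d$ and $i\in\mathbb Z/m\mathbb Z$, let $\mu_i:=N(0,\Sigma_i)$. Here $\Sigma_i$ is block diagonal, and each of its $d/2$ blocks is $\operatorname{diag}(a,b)$ conjugated by the rotation of angle $\pi i/m$. We compare two inputs for MDS, the distance $W_2$ and
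\[
d_{\mathrm{MaxSW}}(\mu,\nu):=\max_{|v|=1}W_2(\mu^v,\nu^v),
\]
where $\mu^v$ is the image of $\mu$ under $x\mapsto v\cdot x$. Let $\Pi$ be the orthogonal projector onto the span of $(\cos\frac{2\pi i}m)_i$ and $(\sin\frac{2\pi i}m)_i$, the coordinates of a regular polygon. Let $\hat\Pi$ be the projector onto the two leading eigenvectors of $\hat B$.

\step{The true pattern}
Let $f$ be an even function on $\mathbb Z/m\mathbb Z$ with $f(j)-f(j+1)\ge\tau>0$ for $0\le j<\frac{m-1}2$, and let $\lambda\ge0$. We claim that
\begin{equation}\label{eq:circulant}
J\big[(f(i-j))_{i,j}+\lambda I\big]J\ \text{ has leading eigenprojector $\Pi$, with }\lambda_2-\lambda_3\ge c\tau .
\end{equation}
Up to a constant, $f$ is a combination of the indicators of $\{|j|\le L\}$, $0\le L<\frac{m-1}2$, with coefficients at least $\tau$. At a frequency $l\ne0$ such an indicator contributes the eigenvalue $\sum_{|j|\le L}\cos(2\pi jl/m)$. The residues $jl$ are distinct because $m$ is prime. So this sum is largest for $l=\pm1$, where it is positive, and for $L=1$ it is strictly largest there. The frequency $l=0$ has eigenvalue zero. This proves \eqref{eq:circulant}.

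A computation in one block shows that the singular values of $\Sigma_i^{1/2}\Sigma_{i+j}^{1/2}$ are $u_j\pm w_j$, each repeated $d/2$ times, where
\[
w_j:=\tfrac{a-b}2\,|\cos(\pi j/m)|,\qquad u_j:=(w_j^2+ab)^{1/2}.
\]
Both $u_j$ and $w_j/u_j$ decrease strictly for $0\le j\le\frac{m-1}2$. On this range $W_2^2(\mu_0,\mu_j)=2\tr\Sigma_0-2du_j$ is strictly increasing.

The same is true of $d_{\mathrm{MaxSW}}(\mu_0,\mu_j)$. The standard deviation of $\mu_i^v$ is $F(\phi_i)$, where $F(\phi):=(\frac{a+b}2+\frac{a-b}2\cos\phi)^{1/2}$. Here $\phi_i$ is the angle between $(\cos\frac{2\pi i}m,\sin\frac{2\pi i}m,0)$ and a unit vector of $\R^3$ that depends only on $v$, and every horizontal unit vector occurs. So $d_{\mathrm{MaxSW}}(\mu_0,\mu_j)$ is the modulus of continuity, at $2\pi j/m$, of the strictly monotone function $F$ on $[0,\pi]$. By \eqref{eq:circulant}, both distances have the regular polygon as their true pattern.

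\step{The Wasserstein input}
Let $X_{i1},\dots,X_{in}$ be the sample from $\mu_i$, and put $K_{ij}:=\max_\sigma\frac1n\sum_lX_{il}\cdot X_{j\sigma(l)}$. Then $\hat D_{ij}^2=K_{ii}+K_{jj}-2K_{ij}$, so $m\hat B=JKJ$. As a function of the underlying standard Gaussian variables, $K_{ij}$ has squared gradient at most $Cn^{-2}\sum_l(|X_{il}|^2+|X_{jl}|^2)$. The Gaussian Poincar\'e inequality gives
\begin{equation}\label{eq:varK}
\E\|K-\E K\|_F^2\le Cd/n .
\end{equation}

For independent standard Gaussian vectors $Z_l,Z_l'$, define
\[
\Phi(A):=\E\max_\sigma\frac1n\sum_lZ_l\cdot AZ'_{\sigma(l)} .
\]
This function is convex and positively homogeneous, and it depends only on the singular values of $A$. We have $\E K=(f(i-j))_{i,j}+\lambda I$, with $f(j):=\Phi(\Sigma_0^{1/2}\Sigma_j^{1/2})$ and $\lambda:=\tr\Sigma_0-f(0)$. The Cauchy--Schwarz inequality shows that $\lambda\ge0$.

Let $g(y)$ be the value of $\Phi$ at the diagonal matrix with entries $1+y$ and $1-y$, each repeated $d/2$ times. Then $g$ is even and convex, hence nondecreasing on $[0,\infty)$, and $f(j)=u_j\,g(w_j/u_j)$. For $n\ge2$, split the indices into pairs and optimize only over transpositions within pairs. This gives
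\[
g(0)\ge\frac{\lfloor n/2\rfloor}{2n}\,\E\big|(Z_1-Z_2)\cdot(Z_1'-Z_2')\big|\ge c\sqrt d .
\]
Therefore $f(j)-f(j+1)\ge(u_j-u_{j+1})g(0)\ge c\sqrt d$. By \eqref{eq:circulant}, the matrix $J(\E K)J$ has leading projector $\Pi$ and gap at least $c\sqrt d$. Theorem \ref{thm:DK} and \eqref{eq:varK} now yield $\E\|\hat\Pi-\Pi\|_F^2\le C/n$.

\step{The Max-Sliced input}
Let $d\to\infty$ with $n=o(\sqrt d)$, and let $\hat D$ now denote the matrix of empirical Max-Sliced distances. Fix $i\ne j$. Let $y:=\bar X_i-\bar X_j$ be the difference of the sample means, and let $A$ be the sum of the covariance matrices of the two empirical measures. For Gaussian samples, $y$ and $A$ are independent. Comparing means gives a lower bound on $\hat D_{ij}$ and the independent coupling gives an upper bound:
\[
|y|^2\le\hat D_{ij}^2\le\lambda_*:=\lambda_{\max}(yy^\top+A).
\]

The Gram matrix of the $2n$ points differs from $(\tr\Sigma_0)I$ by $O_{\mathbb P}(n\sqrt d)=o_{\mathbb P}(d)$ in Frobenius norm. Hence the operator norm of $A$ satisfies $\|A\|\le(1+o_{\mathbb P}(1))\tr\Sigma_0/n$, whereas $|y|^2=(2+o_{\mathbb P}(1))\tr\Sigma_0/n$. With probability tending to one we thus have $\|A\|\le\frac34\lambda_*$. On that event the eigenvalue equation gives
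\[
\lambda_*=y^\top(I-A/\lambda_*)^{-1}y\le|y|^2+4\,y^\top Ay/|y|^2 .
\]
By independence, $\E[y^\top Ay/|y|^2]\le2a$. Consequently $\hat D_{ij}^2=|\bar X_i-\bar X_j|^2+O_{\mathbb P}(1)$. Since $n=o(\sqrt d)$, it follows that
\[
nm\hat B=(\tr\Sigma_0)J+\sqrt d\,J\big(H_d+o_{\mathbb P}(1)\big)J,\qquad
(H_d)_{ij}:=\frac{n\bar X_i\cdot\bar X_j-\one_{\{i=j\}}\tr\Sigma_0}{\sqrt d}.
\]

By the central limit theorem over the $d/2$ blocks, $H_d$ converges in law to a centered symmetric Gaussian matrix $H$. Its entries on and above the diagonal are independent and nondegenerate. The restriction of $JHJ$ to $\one^\perp$ has almost surely simple spectrum. Let $\Pi_+$ and $\Pi_-$ be the projectors onto its two top and two bottom eigenvectors. Then $\hat\Pi$ converges in law to $\Pi_+$.

The projectors $\Pi_\pm$ have orthogonal ranges because $m-1\ge4$. They have the same law because $H$ and $-H$ do. Hence $2\,\E\tr(\Pi_+\Pi)\le\tr\Pi=2$, and so $\E\|\Pi_+-\Pi\|_F^2=4-2\,\E\tr(\Pi_+\Pi)\ge2$. The two computations together prove the following.

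\begin{theorem}\label{thm:rotation}
Consider the rotated Gaussian family above, with $m\ge5$ prime and $a>b>0$. Both $W_2$ and $d_{\mathrm{MaxSW}}$ have the regular polygon as their true planar MDS configuration.
\begin{enumerate}
\item[-] With input $W_2$, one has $\E\|\hat\Pi-\Pi\|_F^2\le C/n$ for every even $d$ and every $n\ge2$, where $C$ depends only on $m,a,b$.
\item[-] With input $d_{\mathrm{MaxSW}}$, if $d\to\infty$ and $n=o(\sqrt d)$, then $\liminf\E\|\hat\Pi-\Pi\|_F^2\ge2$.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Sample complexity measures the size of the bias of an empirical distance. The fine structure of an MDS picture depends on how fast that bias varies from one distribution to the next. For bounded densities with bounded fourth moments and $1<p\le2$ it varies slowly, and under a spectral gap the picture has root-$n$ resolution in every fixed dimension. For $p=1$ and $d\ge5$ no estimator has this property.

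We have not treated $p>2$ or singular measures such as edge images. The optimal distortion is undetermined for $1<p<2$ and for unbounded supports. Our results also do not explain the advantage of Max-D-SW over Max-SW that \cite{MJV} observes for planar lognormal samples.

\end{document}
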